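# A Sharp Altruism Threshold and Failure of the Mean Field Limit in an Irreversible Commons Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning altruism from a mean field equilibrium presumes that large populations of altruists approach one. We examine this premise in finite-state games with quadratic labor costs, where each of $N$ agents gives weight $1-\lambda\in(0,1)$ to every other agent's cost. These games have a unique Markov perfect equilibrium. Our main model is a two-state commons with irreversible exploitation and smooth terminal costs. Let $b$ be the private benefit and $h>b$ the marginal damage at the initial state. The mean field model predicts restraint only if $1-\lambda\ge b/h$. We prove that under bounded i.i.d. errors of arbitrarily small polynomial size in the damages, the threshold is instead $1-\lambda^2=b/h$. Above it, apart from the borderline case $1-\lambda=b/h$, the equilibrium is asymptotically socially optimal on every horizon. Below it, the equilibrium follows the master equation on short horizons. Between the two thresholds, without errors and on short horizons, Baire-generic smooth costs produce a continuum of limit paths. For general finite state spaces, we give a sign condition under which single agents generically remain pivotal.

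## I. Introduction

Mean field games (MFGs) describe large populations of selfish agents, and mean field control describes fully cooperative ones. Mixed individual MFGs (MI-MFGs) connect the two through a parameter $\lambda$, with $1-\lambda$ the level of altruism [2], [3]. One of their purposes is to explain why the tragedy of the commons often fails to occur. Cao, Dayanıklı and Shi [1] showed that a regulator can recover $\lambda$ from the equilibrium of a linear-quadratic MI-MFG. As a next step, they proposed a formulation based on dynamic programming, in which strategies depend on the population distribution.

The natural foundation for such a formulation is a game of $N$ altruistic agents who observe one another. This raises two questions. Does that game have a mean field limit? How much altruism does it need to protect a commons?

For selfish agents, the first question is well understood. A regular solution of the master equation implies convergence of closed-loop equilibria, both for diffusions [4] and on finite state spaces [5], [6]; see [7] for short horizons. The examples in [8], [9] concern selection among several mean field equilibria. The closest negative result is [10], where finite games have additional tit-for-tat equilibria that do not approach a mean field equilibrium. That observable agents may remain non-negligible [11], and that Markov strategies may sustain restraint in a commons [12], are established ideas in economics. Our preferences are of the kind used for static games in [13]. The approximation theorem of [2] concerns a different finite game, in which an agent's cost depends on her own law.

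In the games studied here, the equilibrium is unique for each $N$, and convergence fails on arbitrarily short horizons even when the master equation has a smooth solution. We make three contributions.

1. We identify a *shadow rate*, obtained from the equilibrium rate by replacing $\lambda$ with $\lambda^2$. On any finite state space, if the shadow rates violate a stability condition, then for generic smooth costs one agent can change the others' actions by an amount that does not vanish (Theorem 1).
2. In an irreversible commons with vanishing random errors, we find the exact threshold for averting the tragedy (Theorem 2). When $b/h$ is small, it is about half the altruism that the mean field model requires.
3. Between the two thresholds, we show that the unperturbed population generically has no limit on short horizons (Theorem 3).

Section II presents the model, and Section III contains the theorems and their proofs. Section IV draws the consequences for inverse learning. Section V lists what remains open.

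## II. Model

### A. The $N$-Agent Game with Altruism

Fix $\lambda\in(0,1)$ and write $\theta=1-\lambda$. Agents move on a finite set $\Sigma$ along directed edges $e=(e^-,e^+)$. An agent in state $x$ chooses a jump rate $\alpha_e\in[A_0,A]$, where $A_0\ge0$, for each edge with $e^-=x$. Her labor cost on that edge is $\ell_e=\frac12(\alpha_e-\beta_e)^2$, with $\beta_e$ a given constant. If $m^N_t$ is the empirical distribution, the private cost of agent $i$ is

$$J_i=\mathbb E\Big[\int_0^T\Big(\sum_{e^-=X^i_t}\ell_e+f(X_t^i,m^N_t)\Big)dt+g(X^i_T,m^N_T)\Big],$$

where $f$ and $g$ are $C^\infty$ in $m$. She minimizes

$$J_i+\theta\sum_{j\ne i}J_j=\lambda J_i+\theta\sum_jJ_j .$$

**Definition 1.** A *Markov perfect equilibrium* is a profile of rates, measurable in time and depending on all current states, that is a Nash equilibrium from every initial time and configuration.

Let $\tau=T-t$ be the time to go, and let $n=(n_x)$ count the agents in each state. We also write $e$ for the vector $\delta_{e^+}-\delta_{e^-}$. Let $u(\tau,x,n)$ be the private cost to go and $w=\sum_xn_xu(\cdot,x,\cdot)$ the total cost to go. With $\Pi$ the projection onto $[A_0,A]$, put

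$$p_e=u(e^+,n+e)-u(e^-,n),\qquad q_e=w(n+e)-w(n),\qquad \alpha_e=\Pi(\beta_e-\lambda p_e-\theta q_e).\tag{1}$$

**Proposition 1.** *The Markov perfect equilibrium exists and is unique up to null sets of times. Its rates are (1), where $u(0,x,n)=g(x,n/N)$ and*

$$\begin{aligned}\partial_\tau u(x,n)&=\sum_e(n_{e^-}-1_{e^-=x})\,\alpha_e\,[u(x,n+e)-u(x,n)]+\sum_{e^-=x}(\alpha_ep_e+\ell_e)+f(x,n/N),\\ \partial_\tau w(n)&=\sum_en_{e^-}(\alpha_eq_e+\ell_e)+\sum_xn_xf(x,n/N).\end{aligned}\tag{2}$$

*Proof.* We follow the verification argument of [5]. Under any profile, the private costs $u_i$ solve Kolmogorov's equations on $\Sigma^N$. By dynamic programming and strict convexity, the profile is an equilibrium exactly when, for almost every time, each rate of agent $i$ minimizes $\ell_e$ plus $\alpha_e$ times the corresponding increment of $\lambda u_i+\theta\sum_ju_j$. Substitution gives a locally Lipschitz ODE with linear growth, which has a unique global solution. Uniqueness makes that solution symmetric in the agents, and (2) follows. ∎

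Fix an interior point $m^*$ of the simplex, and let $\Phi(m)=\sum_xm_xg(x,m)$. At $\tau=0$ and $m^*$, the limits of $p_e$ and $q_e$ are

$$p^*_e=g(e^+,m^*)-g(e^-,m^*),\qquad q^*_e=e\cdot\nabla\Phi(m^*).$$

Where $\Pi$ is inactive, the derivative of $\alpha_eq_e+\ell_e$ in $q_e$ is $\beta_e-\lambda^2p_e-(1-\lambda^2)q_e$. We therefore define the terminal rates and the *shadow rates* by

$$\alpha^*_e=\beta_e-\lambda p^*_e-(1-\lambda)q^*_e,\qquad \gamma^*_e=\beta_e-\lambda^2p^*_e-(1-\lambda^2)q^*_e .$$

Perturbations of $w$ are propagated by the operator $B$ below, whose growth rate is $\Lambda$:

$$B\varphi(n)=\sum_em^*_{e^-}\gamma_e^*[\varphi(n+e)-\varphi(n)],\qquad \Lambda=\max_{\xi\in\mathbb R^\Sigma}\sum_em^*_{e^-}\gamma^*_e(\cos(\xi\cdot e)-1).$$

We call $g$ *unstable at $m^*$* if $A_0<\alpha_e^*<A$ for all $e$ and $\Lambda>0$. This is an open condition. It cannot hold at $\lambda=0$ or $\lambda=1$, where $\gamma^*=\alpha^*$.

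Throughout, *generic* means "outside a meagre set in the $C^\infty$ topology". Constants $c,C>0$ do not depend on $N$.

### B. The Commons and the Regulator's Prediction

In the *commons game*, $\Sigma=\{0,1\}$ and the only edge is $0\to1$, which represents exploitation. We take $A_0=\beta=0$ and $f=0$. Now $n$ and $m$ denote the number and the fraction of agents in state 1. The private benefit and the marginal damage are

$$b(m)=g(0,m)-g(1,m),\qquad h(m)=(1-m)\partial_mg(0,m)+m\,\partial_mg(1,m).$$

We assume

$$0<b<\min(h,A)\quad\text{on }[0,1].\tag{3}$$

Since $\Phi'=h-b>0$, the social optimum is for nobody to move. The game starts from $n_N=\lfloor Nm_0\rfloor$, where $m_0\in(0,1)$. Set

$$\rho=1-b(m_0)/h(m_0)\in(0,1).$$

At $m_0$ we have $\alpha^*=h(\lambda-\rho)$ and $\gamma^*=h(\lambda^2-\rho)$. Hence $g$ is unstable there exactly when $\rho<\lambda<\sqrt\rho$.

In the MI-MFG version of this game, an agent with own law $\mu$ pays $g(X_T,\lambda m_T+\theta\mu_T)$ at the terminal time. At $\mu_T=m_T=m_0$, the derivative of her expected terminal cost in $\mu_T$ is $\theta h-b$. Labor costs are quadratic, so restraint is not an MI-MFG equilibrium when $\lambda>\rho$.

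Dynamic programming gives the same prediction. The formal limit of (2) is the master equation

$$\partial_\tau U(x)=(1-m)\alpha\,\partial_mU(x)+1_{x=0}\big(\alpha d+\tfrac12\alpha^2\big),\qquad U|_{\tau=0}=g,$$

where $d=U(1)-U(0)$, $W=(1-m)U(0)+mU(1)$, $a=-\lambda d-\theta\,\partial_mW$ and $\alpha=\Pi(a)$. Where $0<a<A$, differentiation gives

$$\begin{aligned}\partial_\tau a&=(1-m)\gamma\,\partial_ma-\tfrac12a^2,& a|_{\tau=0}&=b-\theta h,\\ \partial_\tau d&=(1-m)a\,\partial_md-ad-\tfrac12a^2,& d|_{\tau=0}&=-b,\end{aligned}\qquad \gamma=(1+\lambda)a+\lambda d.\tag{4}$$

Conversely, a solution of (4) determines $U$ by linear transport. The quantity $a+\lambda d+\theta\partial_mW$ then vanishes, because it solves a homogeneous transport equation with zero data.

System (4) is diagonal, hence symmetric hyperbolic. Such a system, with smooth compactly supported data on $\mathbb R$, has a unique smooth solution for a short time. The time is locally uniform in the data, the solution depends continuously on them, and propagation has finite speed [14]. We apply this after extending the data and cutting off the factor $1-m$ away from $[0,1]$.

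For $\lambda>\rho$, we thus obtain a smooth solution of the master equation near $m_0$, with $a>0$ and independent of the extension. If $b>\theta h$ everywhere, we obtain a smooth solution on all of $[0,1]$. For small $T$ and $t_0\in[0,T]$, define $m^{t_0}$ by

$$m^{t_0}_t=m_0\quad(t\le t_0),\qquad \dot m^{t_0}_t=(1-m^{t_0}_t)\,a(T-t,m^{t_0}_t)\quad(t>t_0).\tag{5}$$

These paths are distinct. The master equation predicts $m^0$.

## III. Method and Results

### A. Analysis of the Nash System

We use the fast time $s=N\tau$ and the maximum norm on the lattice. On bounded intervals of $\tau$, $u$ is bounded and $w=O(N)$. For bounded $u$, the right-hand side of (2) in fast time is Lipschitz in $(u,w)$, uniformly in $N$. Indeed, $q_e$ is bounded wherever $\Pi$ is inactive.

**Lemma 1 (Locality).** *Suppose two functions solve the same lattice ODE at the sites of a finite set $\Omega$. Assume the equation at $n$ is $C$-Lipschitz and involves only sites within distance one. Let $\partial\Omega$ be the set of sites outside $\Omega$ that enter these equations. If the functions agree initially on $\Omega$ and differ by at most $M$ on $\partial\Omega$, then at $(s,n)$ they differ by at most $M\exp(3Cs-\operatorname{dist}(n,\partial\Omega))$.*

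*Proof.* Let $F(s)$ be the maximum over $\Omega\cup\partial\Omega$ of the absolute difference times $\exp(\operatorname{dist}(n,\partial\Omega))$. Then $F(s)\le M+3C\int_0^sF$, and Grönwall's inequality applies. ∎

The next lemma follows the usual route from linear to nonlinear instability [15]. Let $H^*$ be the limit of $N^{-1}\partial_\tau w$ at $\tau=0$ and $m^*$.

**Lemma 2 (Initial layer).** *Let $g$ be unstable at $m^*$, and let $n^*=Nm^*+O(\sqrt N)$. Fix $r>1$ and $\varsigma>0$, and put $\varepsilon=\varsigma N^{1-r}$ and $\omega(s)=\varepsilon e^{\Lambda s}$. Add $\varepsilon\zeta(n)/N$ to every terminal cost, where $\zeta$ may depend on $N$ and $\|e^{sB}\zeta\|_\infty\le e^{\Lambda s}$ for all $s\ge0$. Then*

$$|u(s/N,x,n)-g(x,m^*)|+\big|w(s/N,n)-N\Phi(n/N)-sH^*-\varepsilon e^{sB}\zeta(n)\big|\le C\omega(s)^2+o(1),$$

*uniformly for $\omega(s)\le\omega_0$ and $|n-n^*|\le\log^2N$. The constants $C,\omega_0>0$ are independent of $r$ and locally uniform in $g$.*

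*Proof.* Only times $s=O(\log N)$ are involved.

**Step 1: A smooth reference solution.** Remove $\Pi$, and regard $u$ and $w/N$ as separate unknown functions of $m$ near $m^*$. The right-hand side of their system is a polynomial in the unknowns, their shifts and their difference quotients. It therefore maps bounded sets of $C^{l+1}$ to bounded sets of $C^l$, uniformly in $N$. So the formal Taylor coefficients in $\tau$, computed from the unperturbed data, are bounded in every $C^l$.

Let $(\bar u,\bar w)$ be the Taylor polynomial of degree $k\ge2r$. Its residual in fast time is $O(\tau^k)=O(N^{-r})$. On $\Omega=\{|n-n^*|\le2\log^2N\}$, we have $\bar u=g(x,m^*)+o(1)$ and $\bar w=N\Phi(n/N)+sH^*+o(1)$. Moreover, the increments of $\bar u$ in $n$ are $O(1/N)$, and $(\bar p_e,\bar q_e)=(p_e^*,q^*_e)+O(N^{-1/2})$.

**Step 2: Linearization.** On $\Omega$, the difference $Z=(u-\bar u,w-\bar w)$ solves $\partial_sZ=LZ+R(Z)$, where, for small $\|Z\|$,

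$$\|R(Z)\|\le C\|Z\|^2+O(N^{-1/2})\|Z\|+O(N^{-r}).$$

The operator $L$ has constant coefficients and is block triangular. Its first row involves only $u-\bar u$ and is the Markov generator with rates $m^*_{e^-}\alpha^*_e$. Its second diagonal block is $B$. The spectral radius formula in the convolution algebra $\ell^1$ therefore gives

$$\|e^{sL}\|\le C_\eta e^{(\Lambda+\eta)s}\quad\text{for every }\eta>0.$$

By bounded perturbation, $C_{\Lambda/2}$ is locally uniform in $g$.

**Step 3: The nonlinear estimate.** Let $\tilde Z$ solve $\partial_s\tilde Z=L\tilde Z+1_\Omega R(\tilde Z)$ on the whole lattice $\{n\in\mathbb Z^\Sigma:\sum n_x=N\}$, starting from $(\varepsilon\zeta/N,\varepsilon\zeta)$. In Duhamel's formula, use $\eta=\Lambda/2$ for the quadratic term. For the other terms, take $\eta$ so small that $e^{\eta s}\le N^{1/4}$. As long as $\|\tilde Z\|\le2\omega$, this gives

$$\|\tilde Z(s)-(0,\varepsilon e^{sB}\zeta)\|\le C\omega(s)^2+O(N^{-1/4})\,\omega(s).$$

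For small $\omega_0$, the bound $\|\tilde Z\|\le2\omega$ therefore persists while $\omega\le\omega_0$. Finally, Lemma 1 gives $|Z-\tilde Z|\le CN\exp(Cs-\log^2N)=o(1)$ for $|n-n^*|\le\log^2N$. ∎

**Theorem 1 (Pivotal agents).** *Fix $\lambda\in(0,1)$, $f$ and $m^*$. For generic $g$ among those unstable at $m^*$, there is $c>0$ with the following property. Along a subsequence of $N$, there are times to go $\tau_N\to0$, configurations $n^*$ with $n^*/N\to m^*$, and edges $e$ such that*

$$|\alpha_e(\tau_N,n^*)-\alpha_e(\tau_N,n^*-e)|>c.\tag{6}$$

*In particular, on no horizon do the equilibrium rates converge uniformly to a continuous function of $(t,m)$.*

*Proof.* Take $n^*=Nm^*+O(1)$, let $\xi$ attain $\Lambda$, and let $\zeta(n)=\cos(\xi\cdot n+\phi)$. Then $e^{sB}\zeta$ is $e^{\Lambda s}$ times a phase shift of $\zeta$. Fix a small $\omega_1\le\omega_0$, and let $s$ satisfy $\omega(s)=\omega_1$. Choose $\phi$ so that

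$$\varepsilon e^{sB}\zeta(n)=\omega_1\cos(\xi\cdot(n-n^*)).$$

Some edge satisfies $1-\cos(\xi\cdot e)\ge\Lambda/\sum_{e'}|\gamma^*_{e'}|$. By Lemma 2 and (1), the left-hand side of (6) at $\tau_N=s/N$ equals

$$2\theta\omega_1(1-\cos(\xi\cdot e))+O(\omega_1^2)+o(1).$$

For small $\omega_1$ and large $N$, this exceeds a constant $c$ that is independent of $r$ and uniform on a neighborhood $\mathcal V$ of $g$.

Consider the costs in $\mathcal V$ for which (6) holds at this $n^*$ for some $N\ge j$, some edge and some $\tau_N<1/j$. They form an open set. The set is dense, because the perturbation $N^{-r}\cos(N\xi\cdot m+\phi)$ tends to zero in $C^l$ for $l<r$, and $r$ is arbitrary. Intersect these sets over $j$, and cover the unstable costs by countably many neighborhoods $\mathcal V$. ∎

*Remark 1.* Instability requires neither irreversibility nor small rates. Take two states, both edges, $\beta_e=\beta\in(A_0,A)$, and $g(x,m)=h(m_1-\theta x)$ with $h$ constant. Both terminal rates equal $\beta$, and the shadow rates are $\beta\mp\theta\lambda h$. Thus $g$ is unstable whenever $\theta\lambda h(1-2m_1^*)>\beta$.

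### B. The Threshold for Averting the Tragedy

From now on we consider the commons game. A *shift* $\chi=(\chi_n)$ replaces the terminal cost by $g(x,n/N)+\chi_n$. It is known to the agents, and expectations below are taken with the shift fixed.

**Theorem 2 (Sharp threshold).** *Assume (3) and fix any $r\ge3$. Let $\chi_n=N^{-r}\zeta_n$, where $\zeta_0,\zeta_1,\dots$ are i.i.d., bounded and not almost surely constant. For almost every $\zeta$, the following statements hold.*

1. *If $\lambda>\sqrt\rho$, there is $T_0>0$ such that $\mathbb E\sup_{t\le T}|m^N_t-m^0_t|=O(N^{-1/2})$ for every $T\le T_0$.*
2. *If $\lambda<\sqrt\rho$ and $\lambda\neq\rho$, then for all large $N$ and every $T>0$,*
$$\mathbb E[m^N_T-m^N_0]\le3N^{-1/2}.$$
*The cost per agent exceeds the social optimum by $O(N^{-1/2})$, uniformly in $T$.*

The proof needs two lemmas. The first gives a criterion for exploitation to stop at a site $n$. The second compares the game with (4).

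We write $w_n,p_n,q_n,\alpha_n$ for the values at $n$. By (2),

$$\partial_\tau w_n=(N-n)\,\alpha_n\big(q_n+\tfrac12\alpha_n\big).$$

The right-hand side is nonnegative when $q_n\ge0$, and $w_N$ is constant. Therefore

$$\min_{n'\ge n}w_{n'}(\tau)\ \text{ is nondecreasing in }\tau.\tag{7}$$

Let $D_n(\tau)=w_n(\tau)-w_n(0)$. For $\chi=O(N^{-3})$ and large $N$, (3) gives $q_n(0)\ge c_0>0$ for all $n$. Hence $D_n$ is at least the expected total labor cost plus $c_0$ times the expected number of future jumps. In particular, $D_n\ge0$.

By symmetry, an agent in state 0 accounts for a fraction $1/(N-n)$ of that labor and of those jumps. Each jump of another agent changes her terminal cost by $O(1/N)$, and the same holds for an agent in state 1. So, for $n/N$ bounded away from 1 and uniformly in $\tau\ge0$,

$$p_n=-b(n/N)+O\big((1+D_n+D_{n+1})/N\big).\tag{8}$$

In the rest of this subsection, $b$ and $h$ stand for their values at $m_0$. Put

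$$\bar q=h-b,\qquad q_+=\frac{\lambda b}{1-\lambda},\qquad q_-=-\frac{\lambda b}{1+\lambda}.$$

Let $H(q)=\alpha(q+\alpha/2)$ with $\alpha=\Pi(\lambda b-\theta q)$. Since $\lambda b-\theta q_-<b<A$,

$$H(q)=\tfrac{1-\lambda^2}{2}(q_+-q)(q-q_-)\ \text{ on }[q_-,q_+],\qquad H=0\ \text{ on }[q_+,\infty).\tag{9}$$

The two thresholds take the form

$$\lambda>\rho\iff\bar q<q_+,\qquad\quad \lambda^2<\rho\iff2\bar q>q_++q_-.\tag{10}$$

**Lemma 3 (Permanent barrier).** *Let $\chi=O(N^{-3})$ and fix $\eta>0$. Suppose $n/N\to m_0$ and that, at some time to go $\tau_1=\tau_1(N)$,*

$$D_n=o(N),\qquad q_n\ge q_++\eta,\qquad w_{n'}-w_n\ge q_++q_-+\eta\quad\text{for all }n'\ge n+2.$$

*Then, for large $N$, $\alpha_n(\tau)=0$ for all $\tau\ge\tau_1$.*

*Proof.* Consider the maximal interval starting at $\tau_1$ on which $q_n>q_++\eta/4$ and $D_n<D_n(\tau_1)+1$. Since $D_{n+1}\le D_n+q_n$, (8) gives

$$-\lambda p_n-\theta q_n=\theta(q_+-q_n)+o(1)+O(q_n/N)<0 .$$

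So $\alpha_n=0$ and $w_n$ is constant on this interval. By (7), the third hypothesis persists there.

Suppose that $q_n\le q_++\eta/2$ at some time in the interval. Then $q_{n+1}\ge q_-+\eta/2$. We claim that $\partial_\tau w_{n+1}\ge0$ at that time. This is clear if $q_{n+1}\ge0$. Otherwise $D_{n+1}$ and $D_{n+2}$ are $o(N)$, and (8) gives

$$q_{n+1}+\tfrac12\alpha_{n+1}=\tfrac{1+\lambda}2(q_{n+1}-q_-)+o(1)>0.$$

Thus $q_n$ never falls below $q_++\eta/2$, and the interval is $[\tau_1,\infty)$. ∎

We next derive an exact discrete form of (4). Put $V(x,n)=\lambda u(x,n)+\theta w_n$ and

$$a_n=V(0,n)-V(1,n+1),\qquad d_n=u(1,n)-u(0,n),\qquad M_n=N-n-1,$$

so that $\alpha_n=\Pi(a_n)$. Define $K(a,d)=\Pi(a)(a+\lambda d)-\frac\theta2\Pi(a)^2$. Using $V(1,n)-V(0,n)=\lambda d_n$ in (2), we find

$$\partial_\tau V(0,n)=-M_nK(a_n,d_{n+1})-\alpha_na_n+\tfrac12\alpha_n^2,\qquad \partial_\tau V(1,n+1)=-M_nK(a_{n+1},d_{n+1}).$$

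Subtracting these, and subtracting the two equations for $u$ in (2), gives

$$\begin{aligned}\partial_\tau a_n&=M_n[K(a_{n+1},d_{n+1})-K(a_n,d_{n+1})]-\alpha_na_n+\tfrac12\alpha_n^2,\\ \partial_\tau d_n&=M_n\alpha_n(d_{n+1}-d_n)-\alpha_nd_n-\tfrac12\alpha_n^2.\end{aligned}\tag{11}$$

The equations at $n$ involve only the sites $n$ and $n+1$, and they are $CN$-Lipschitz for bounded $d$. A shift leaves $d_n(0)$ unchanged and adds $-(\lambda+\theta N)(\chi_{n+1}-\chi_n)$ to $a_n(0)$.

**Lemma 4 (Tracking).** *Let $\lambda>\rho$ and $\lambda^2\ne\rho$. There are $\delta,T_0>0$, locally uniform in $g$ and with $AT_0\le\delta/2$, for which the estimate*

$$(a_n,d_n)(\tau)=(a,d)(\tau,n/N)+O(1/N),\qquad \tau\le T_0,\quad n_N\le n\le n_N+\delta N,\tag{12}$$

*holds in the following cases. If $\lambda^2>\rho$, it holds for every shift $\chi=O(N^{-3})$. If $\lambda^2<\rho$, then for each $k\ge2$ it holds for some shift $\chi=O(N^{-k})$.*

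*Proof.* Choose $\delta$ and $T_0$ so that $c\le a\le A-c$ and $|\gamma|\ge c$ on $[0,T_0]\times[m_0-\delta,m_0+3\delta]$, with the latter interval inside $(0,1)$. The sign of $\gamma$ there is that of $\lambda^2-\rho$.

**Step 1: An approximate solution.** As in Strang's method [16], insert $\sum_{l<k}N^{-l}(a^l,d^l)(\tau,n/N)$ into (11) with $\Pi$ removed, and expand in $1/N$. The leading term solves (4). Each later term solves the linearization of (4), with smooth initial data and a smooth source determined by the earlier terms. It therefore exists on $[0,T_0]$.

We obtain $(\bar a,\bar d)$ with residual $O(N^{-k})$. It matches $d_n(0)$ exactly and the unshifted $a_n(0)$ up to $O(N^{-k})$.

**Step 2: An exact solution.** Let $n^+=n_N+\lfloor2\delta N\rfloor$. We seek a solution $(\bar a+y,\bar d+z)$ of (11) on $n_N\le n<n^+$, with $y=z=0$ at $n^+$. For $a',a''\in[0,A]$,

$$K(a'',d)-K(a',d)=\big[\tfrac{1+\lambda}2(a'+a'')+\lambda d\big](a''-a').$$

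The equations thus become

$$\partial_\tau y_n=M_n\bar\gamma_n(y_{n+1}-y_n)+R_n^1,\qquad \partial_\tau z_n=M_n\bar a_n(z_{n+1}-z_n)+R^2_n,$$

where $\bar\gamma_n=\gamma(\tau,n/N)+O(1/N)$ and $R(0,0)=O(N^{-k})$. On the ball $\|(y,z)\|_\infty\le1/N$, all increments in $n$ are $O(1/N)$. Hence, for large $N$, $R$ has a Lipschitz constant $C$ on this ball that depends only on the $C^1$ norm of $(a,d)$.

Solve for $z$ forward from $z(0)=0$. If $\gamma>0$, take $k=2$ and solve for $y$ forward from the value $y(0)=O(N^{-2})$ prescribed by the shift. If $\gamma<0$, solve for $y$ *backward* from $y(T_0)=0$. In each case the linear part obeys the maximum principle in the chosen direction. For $CT_0\le1/2$, the resulting map is a contraction of the ball, and its fixed point is $O(N^{-k})$.

**Step 3: Return to the game.** If $\gamma<0$, set $\chi_n=0$ for $n\ge n^+$ and for $n<n_N$. Choose the increments in between so that $a_n(0)=\bar a_n(0)+y_n(0)$ for $n_N\le n<n^+$. These increments are $O(N^{-k-1})$, so $\chi=O(N^{-k})$.

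In both cases, the equilibrium and the constructed solution now have the same initial values on $n_N\le n<n^+$. By Lemma 1, they differ by at most $CN\exp(CNT_0-\delta N)$ for $n_N\le n\le n_N+\delta N$. For $T_0$ small, this proves (12). ∎

*Proof of Theorem 2.* The process $m^N$ has drift $(1-n/N)\alpha_n(T-t)$, and its martingale part has variance $O(1/N)$. Since $AT_0\le\delta/2$, it leaves the range of (12) with probability $O(1/N)$. Part 1 follows from Lemma 4 and the inequalities of Doob and Grönwall.

For part 2, it suffices to verify Lemma 3 at a site $n\in[n_N,n_N+2\sqrt N]$ with $\tau_1=O(N^{-1}\log N)$. Indeed, the population then cannot pass $n$ before time $T-\tau_1$. The expected number of jumps after that time is at most $AN\tau_1=O(\log N)$. The cost bound also follows, since the expected total labor cost is at most $A/2$ times the expected number of jumps.

If $\lambda<\rho$, then $\bar q>q_+$, and Lemma 3 applies with $n=n_N$ and $\tau_1=0$. Assume from now on that $\rho<\lambda<\sqrt\rho$. Then

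$$B\varphi_n=\Gamma(\varphi_n-\varphi_{n+1}),\qquad \Gamma=(1-m_0)h(\rho-\lambda^2)>0,\qquad \Lambda=2\Gamma .$$

**Step 1: An alternating block of errors.** A constant shift does not affect the equilibrium. We may therefore write $\chi_n=\varsigma N^{-r}\zeta_n$, where $\zeta_n$ has essential infimum $-1$ and essential supremum $1$. Set $\zeta_n=0$ for $n<0$.

Let $L_N=\lceil(\log N)^{2/3}\rceil$. Call a block of $2L_N+1$ consecutive sites *good* if $(-1)^n\zeta_n\ge1-\delta_N$ throughout it. If $\delta_N\to0$ slowly enough, each block is good with probability at least $N^{-1/4}$. The interval $[n_N+\sqrt N,n_N+2\sqrt N]$ then contains no good block with probability at most $\exp(-N^{1/4}/(3L_N))$. By the Borel–Cantelli lemma, it almost surely contains one for all large $N$. Fix such a realization, and let $c_N$ be the center of a good block.

Define $s_N=O(\log N)$ by $\varepsilon e^{2\Gamma s_N}=1$, where $\varepsilon=\varsigma N^{1-r}$. Let $n^*$ be an even integer within distance 2 of $c_N-\Gamma s_N$. We have

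$$(e^{sB}\zeta)_n=e^{2\Gamma s}\sum_{k\ge0}e^{-\Gamma s}\frac{(\Gamma s)^k}{k!}(-1)^k\zeta_{n+k},$$

so Lemma 2 applies. For $s=s_N+\sigma$ with $\sigma$ fixed, the Poisson weights have standard deviation $O(\sqrt{\log N})=o(L_N)$. They therefore concentrate on the good block, and for fixed $j\ge0$,

$$\varepsilon(e^{sB}\zeta)_{n^*+j}\to(-1)^je^{2\Gamma\sigma}.$$

**Step 2: The limiting lattice equation.** For $j\ge0$, put

$$v^N_j(\sigma)=w_{n^*+j}\big((s_N+\sigma)/N\big)-N\Phi(n^*/N)-s_NH^*.$$

Fix $\sigma_0$ with $e^{2\Gamma\sigma_0}\le\omega_0$. By Lemma 2, $v_j^N(\sigma_0)=j\bar q+O(1)$ for $j\le\log^2N$. For larger $j$, it is $O(N)$. Also, $|\partial_\sigma v_j^N|\le C(1+|v^N_j|+|v^N_{j+1}|)$. Grönwall's inequality thus bounds $\sup_je^{-j}|v_j^N|$ locally uniformly in $\sigma$.

In particular, $D_{n^*+j}=O(\log N)$ for fixed $j$ and bounded $\sigma$, and (8) gives $p_{n^*+j}\to-b$. By the Arzelà–Ascoli theorem, every subsequence of $v^N$ has a further subsequence converging to a solution of

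$$\partial_\sigma v_j=(1-m_0)H(v_{j+1}-v_j),\qquad j\ge0,\quad \sigma\in\mathbb R.$$

It is enough to verify Lemma 3 along such a subsequence. Lemma 2 shows that, uniformly in $j$,

$$v_j(\sigma)=j\bar q+\sigma H^*+(-1)^je^{2\Gamma\sigma}+O(e^{4\Gamma\sigma}),\qquad\sigma\le\sigma_0.\tag{13}$$

**Step 3: The increments have period two.** Let $\Delta_j=v_{j+2}-v_j-2\bar q$. By (13), $\|\Delta(\sigma)\|_\infty=O(e^{4\Gamma\sigma})$. Since $(1-m_0)H'(\bar q)=-\Gamma$, we have $|\partial_\sigma\Delta_j|\le3\Gamma\|\Delta\|_\infty$ for all sufficiently negative $\sigma$. Hence

$$\|\Delta(\sigma)\|_\infty\le Ce^{3\Gamma(\sigma-\sigma')}e^{4\Gamma\sigma'}\to0\quad\text{as }\sigma'\to-\infty.$$

So $\Delta$ vanishes for sufficiently negative $\sigma$. Grönwall's inequality for $\sup_je^{-j}|\Delta_j|$ extends this to all $\sigma$.

Thus $v_{j+1}-v_j$ equals $\bar q+\nu(\sigma)$ for odd $j$ and $\bar q-\nu(\sigma)$ for even $j$, where

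$$\nu'=(1-m_0)[H(\bar q-\nu)-H(\bar q+\nu)],\qquad \nu\sim2e^{2\Gamma\sigma}\ \text{ as }\sigma\to-\infty.$$

By (10), $\bar q$ lies strictly between the vertex of the parabola (9) and $q_+$. The bracket is therefore positive for $0<\nu<\bar q-q_-$, and it vanishes at $\nu=\bar q-q_-$. So $v_2-v_1$ increases to $2\bar q-q_-$, which exceeds $q_+$. We can then choose $\sigma_1>\sigma_0$ and $\eta>0$ such that, at $\sigma_1$,

$$v_2-v_1>q_++\eta,\qquad v_j-v_1\ge2\bar q>q_++q_-+\eta\quad(j\ge3).\tag{14}$$

**Step 4: Distant sites.** At $\sigma_0$, we have $v^N_j\ge j\bar q-C$ for $j\le\log^2N$. For larger $j$, the inequality $D_{n^*+j}\ge0$ gives $v^N_j\ge c_0j-O(\log N)$. Hence there is a fixed $J$ such that, for large $N$,

$$\min_{j\ge J}v^N_j(\sigma_0)\ge v_1(\sigma_1)+2\bar q+1.$$

By (7), this lower bound also holds at $\sigma_1$. For the finitely many $j<J$, we use (14) and the convergence of $v^N$. Lemma 3 now applies with $n=n^*+1$ and $\tau_1=(s_N+\sigma_1)/N$. ∎

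*Remark 2.* Step 3 explains the threshold. At every second site of the block, somebody is about to exploit in any case, so restraint is useless and the agents race. At the sites in between, an agent who exploits sets off such a race. She is then responsible for two exploitations and for the labor spent in the race, a social loss of $2\bar q+|q_-|$. She refrains if $\theta(2\bar q+|q_-|)>\lambda b$, which is the condition $\lambda^2<\rho$.

*Remark 3.* The errors cannot simply be omitted from part 2. For $g=-bx+hm$ with constant $b,h$ and no shift, the solution of (11) is independent of $n$, and the population converges to $m^0$ for every $\lambda>\rho$. When $\rho<\lambda<\sqrt\rho$, errors of size $N^{-100}$ replace this limit by the social optimum.

### C. Generic Absence of a Mean Field Limit

We now remove the errors and keep a single cost function for all $N$.

**Theorem 3 (A continuum of limits).** *Fix $\lambda,m_0\in(0,1)$. For generic $g$ in the nonempty open set defined by (3) and $\rho<\lambda<\sqrt\rho$, there is $T_0>0$ with the following property. For every $T\le T_0$ and every $t_0\in[0,T]$, some subsequence of $m^N$ converges uniformly on $[0,T]$, in probability, to the path $m^{t_0}$ of (5).*

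*Proof.* By a countable covering, it suffices to work in a neighborhood $\mathcal V$ on which the constants $\delta,T_0$ of Lemma 4 are uniform.

**Step 1: A barrier at a prescribed time.** Fix $g\in\mathcal V$, $k\ge2$ and $\tau_0\in[0,T_0]$. Take the shift given by Lemma 4. Let $n=n_N$, and let $\hat a(\tau)$ be the resulting value of $a_n$.

Lowering $\chi_n$ lowers $a_n(0)$ and changes nothing at the sites above $n$. By (11), the difference $\psi=\hat a-a_n$ solves a scalar ODE that has $\psi=0$ as a solution. For $\psi\ge0$, this ODE reads

$$\partial_\tau\psi=M_n[K(\hat a-\psi,d_{n+1})-K(\hat a,d_{n+1})]+O(\min(\psi,1)).$$

The function $K(\cdot,d_{n+1})$ vanishes on $(-\infty,0]$. On $[0,\hat a]$, its derivative is at most $(1+\lambda)\hat a+\lambda d_{n+1}$, which is at most $-c$ by (12). Since $\hat a\ge c$, we obtain, for large $N$,

$$\partial_\tau\psi\ge cN\min(\psi,1).$$

Take the solution with $\psi(\tau_0)=N^{-k}$. It satisfies $0<\psi\le N^{-k}$ on $[0,\tau_0]$, so it is produced by a further shift of size $O(N^{-k})$. It also satisfies $\psi>A$, and hence $a_n<0$, for $\tau_0+CkN^{-1}\log N\le\tau\le T_0$.

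**Step 2: Baire's theorem.** Let $\mathcal G(\tau_0,j)$ be the set of $g\in\mathcal V$ for which the unshifted game has the following two properties for some $N\ge j$:

- $|a_n(\tau)-a(\tau,n/N)|<1/j$ when $n_N<n\le n_N+\delta N$ and $\tau\le T_0$, and also when $n=n_N$ and $\tau\le\tau_0$;
- $a_{n_N}(\tau)<0$ when $\tau_0+1/j\le\tau\le T_0$.

This set is open, because the solutions of (4) and (11) depend continuously on $g$. To see that it is dense, interpolate the shift of Step 1 by smooth bumps of width $1/N$ and add the result to $g$. The change in $g$ is $O(N^{l-k})$ in $C^l$, and $k$ is arbitrary. The corresponding change in $a$ tends uniformly to zero. Hence a generic $g\in\mathcal V$ belongs to $\mathcal G(\tau_0,j)$ for all $j$ and all rational $\tau_0\in[0,T_0]$.

**Step 3: The limit paths.** Choose rationals $\tau_j\to T-t_0$ in $[0,T_0]$, and let $N_j$ be given by $\mathcal G(\tau_j,j)$. No agent moves before time $T-\tau_j-1/j$. During the next $1/j$ units of time, the drift of $m^{N_j}$ is at most $A$. Afterwards, it is within $1/j$ of the drift in (5), as long as the population remains in the range of (12). The martingale and Grönwall argument from part 1 of Theorem 2 gives convergence to $m^{t_0}$. ∎

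## IV. Consequences for Inverse Learning

Take $g=-bx+hm$ with constant $b$ and $h$. For $\lambda>\rho$, the MI-MFG and the master equation give the same rate,

$$\alpha_t=\frac{h(\lambda-\rho)}{1+h(\lambda-\rho)(T-t)/2}.$$

As in [1], a regulator who knows the costs can invert this relation at any one date:

$$\widehat\lambda=\rho+\frac{\alpha_t}{h\,(1-\alpha_t(T-t)/2)}.\tag{15}$$

Identifiability in the mean field model does not carry over to large finite populations.

**Corollary 1.**

1. *In the setting of Theorem 2, all $\lambda<\sqrt\rho$ with $\lambda\ne\rho$ give the same limit path. The average action, integrated over $[0,T]$, tends to zero in mean.*
2. *For the generic costs of Theorem 3, let $T'<T\le T_0$. For infinitely many $N$, all individual states and actions on $[0,T']$ coincide with those of the fully cooperative game $\lambda=0$. Hence no estimator based on these data is consistent both at the given $\lambda$ and at $0$.*

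*Proof.* The expected integral of the average action equals $\mathbb E[m^N_T-m^N_0]$, which gives part 1. For part 2, use the sets $\mathcal G(0,j)$: all actions vanish up to time $T-1/j$. When $\lambda=0$, the solution of (2) is stationary, because $\alpha_n=\Pi(-q_n(0))=0$. So all actions vanish in that game too. ∎

For example, let $b/h=0.19$. The mean field model requires an altruism level of $0.19$ to protect the commons. With the errors of Theorem 2, every level in $(0.10,0.19)$ already protects it, and (15) applied to the limiting action reports $0.19$ for all of them. In general, the overstatement can approach the factor $(1-\rho)/(1-\sqrt\rho)=1+\sqrt\rho$.

The same gap affects incentive design. A tax $\pi\in[0,b)$ on exploitation, rebated equally to all agents, replaces $(b,h)$ by $(b-\pi,h-\pi)$. The mean field model calls for $\pi\ge h-(h-b)/\lambda$. Under the errors of Theorem 2, every smaller tax with $\pi>h-(h-b)/\lambda^2$ also achieves the social optimum in the limit.

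## V. Conclusion and Future Work

With partial altruism, the population moves at one set of rates, while perturbations of the total cost move at another. The second set can be negative, and then a smooth solution of the master equation need not describe a large population. In the irreversible commons with vanishing errors, the threshold for restraint moves from $1-\lambda=b/h$ to $1-\lambda^2=b/h$. Without errors, generic smooth costs between these thresholds have no mean field limit on short horizons.

Several questions remain open. We have not treated the borderline values $\lambda=\rho$ and $\lambda=\sqrt\rho$, nor long horizons when $\lambda>\sqrt\rho$. The proof of the threshold uses the quadratic labor cost, and Theorem 1 does not identify the limit points in general finite-state games. Finally, the mechanism relies on agents observing individual jumps. Our results therefore do not apply to the diffusion model of [1], and it would be useful to know how much observation noise restores the mean field prediction.
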